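# Quantized Average Consensus via Mass Summation: A Short Convergence Proof and a Corrected Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the three mass summation algorithms of Rikos and Hadjicostis for averaging integer values over a synchronous, time-invariant, strongly connected digraph with $n$ nodes and $m$ edges. We give short, self-contained proofs that every node obtains the exact average in finite time (almost surely, for the randomized algorithm) and that the third algorithm stops transmitting. The two deterministic algorithms are analyzed by inspecting one time window in which no masses merge. Both produce the average within $(2n-1)H$ steps, where $H$ is the worst-case time for a single packet, forwarded in round-robin order, to visit all nodes. The bound $O(nm^2)$ originally stated for these algorithms is false in general: we give digraphs of maximum out-degree three, with admissible edge orders, on which both need at least $2^{n/2-2}$ steps. That bound does hold whenever $H=O(m^2)$. On balanced digraphs of diameter $D$, including undirected graphs, we improve it to $4nmD$.

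**Index terms:** Quantized average consensus, digraphs, event-triggered algorithms, rotor walks.

## I. INTRODUCTION

Many coordination tasks require the agents of a network to agree on the average of their initial values, using only messages exchanged with their neighbors. The problem becomes harder when links are one-way and messages and memories are quantized. Rikos and Hadjicostis [1] solve it by *mass summation*. Each node starts with a pair of integers, consisting of a unit weight and its own value. The pairs travel through the network and are added when they meet. Algorithm 1 of [1] routes them at random. Algorithms 2 and 3 route them in round-robin order when certain events occur.

The main result of [1] is that, on every strongly connected digraph, these algorithms deliver the exact average to all nodes in finite time, and that Algorithm 3 then falls silent. Propositions 3 and 4 of [1] add that the deterministic algorithms need only $O(nm^2)$ steps.

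In this paper we give a short proof of the convergence and stopping statements in full generality. **We do not prove the bound $O(nm^2)$ for all digraphs, because it is false.** Let $D$ be the diameter, and let $H$ be the round-robin cover time defined in Section III. For any time-invariant, strongly connected digraph, any edge orders and any integer initial values, we prove the following.

- Algorithm 1 reaches the exact average in finite time with probability one (Proposition 1).
- Algorithm 2 gives the exact average from time $(2n-1)H$ on (Proposition 2).
- Algorithm 3 gives the exact average, and makes no transmissions, from time $nD+(n-1)H$ on (Proposition 3).

The analysis in [1] relies on the inequality $H\le m^2$. Wherever that inequality is true, our results give the bound stated in [1]. We obtain the better bound $4nmD$ on balanced digraphs, and we show that on other digraphs both algorithms can take exponential time (Proposition 4).

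The deterministic proof is as follows. There are at most $n-1$ mergers, so one of any $n$ disjoint time windows contains none. In the first part of such a window, all nodes learn the largest mass. In the second part, either the largest masses move while the others wait (Algorithm 2), or the reverse happens (Algorithm 3). The moving masses visit every node, so if both kinds were present they would merge. Hence all masses are equal, and each represents the average.

Section II discusses earlier work, and Sections III and IV fix the notation and the problem. Sections V–VII treat the three algorithms. Section VIII estimates $H$ and presents the counterexample. Section IX concludes.

## II. LITERATURE REVIEW

We draw on two lines of work: quantized averaging and deterministic walks on graphs.

Randomized averaging with integer states is studied in [2] for undirected graphs and in [3] for digraphs. In [4] the authors introduce Algorithms 1 and 2, and in [1] they add Algorithm 3 and expand the analysis. In [5] a variant of Algorithm 3 is presented with a claim of polynomial convergence time, and in [6] the bound $nm^2$ is quoted for Algorithm 2.

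We take from [1] the notions of leading and follower masses, the fact that no state exceeds the leading mass, and the idea of counting mergers. The observation that a leading mass first blocks the other masses and then collects them appears in case C of the proof of Proposition 3 there. The deterministic proofs in [1] use three lemmas and an imported traversal bound, and they follow the leading mass through scenarios of merging, obstruction and replacement. Choosing a merger-free window at the outset removes these scenarios and lets one lemma serve both algorithms.

Round-robin forwarding is known elsewhere as the *rotor-router* model; see the survey [7]. In [8] the authors show that a rotor walk covers a balanced digraph within $2mD$ steps, and in [9] the constant is improved. It is also known that additional walkers do not slow down exploration [8], [10]. Our Lemma 1 adapts this monotonicity principle. In [11] the authors give an exponential upper bound for rotor walks on digraphs of out-degree at most two, together with a binary counter on which the walk takes exponential time. Our Lemma 2 reproves estimates of the kind found in [8], [11]. Our counterexample joins two counters, modified so that they remain slow when every node starts with a mass. No result from these papers is needed to check our proofs.

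## III. NOTATION AND MATHEMATICAL BACKGROUND

Throughout, $\mathcal G_d=(\mathcal V,\mathcal E)$ is a fixed, strongly connected digraph with nodes $v_1,\dots,v_n$, where $n\ge2$. It has $m$ edges and no self-edges. The sets of in-neighbors and out-neighbors of $v_j$ are $\mathcal N_j^-$ and $\mathcal N_j^+$. We write $D$ for the diameter and $\Delta$ for the largest out-degree. The digraph is *balanced* if $|\mathcal N_j^-|=|\mathcal N_j^+|$ for all $j$. Undirected graphs, with each link counted in both directions, are balanced.

Each node fixes an arbitrary order of its outgoing edges and keeps a pointer, initially at the first edge. To send in *round-robin* order, it uses the edge at the pointer and then advances the pointer cyclically.

A *rotor walk* is the motion of a single packet, the *walker*, that is forwarded in this way at every step. The nodes it visits infinitely often form a nonempty set that is closed under taking out-neighbors, so it visits all nodes. Let $H$ be the largest number of steps it needs to do so, over the finitely many choices of starting node and pointer positions. Then $D\le n-1\le H<\infty$.

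Pairs $(z,y)\in\mathbb Z^2$ are added componentwise and compared lexicographically, first by $z$ and then by $y$. The *ratio* of a pair with $z>0$ is $y/z$.

## IV. PROBLEM FORMULATION

Node $v_j$ has an initial value $y_j[0]\in\mathbb Z$. At time $k$ it holds a *mass* $\mu_j[k]=(z_j[k],y_j[k])$ and a *state* $s_j[k]=(z_j^s[k],y_j^s[k])$, with
$$\mu_j[0]=s_j[0]=(1,y_j[0]).$$
Its estimate $q_j^s[k]$ is the ratio of its state. The total mass is $\sigma=(n,\sum_l y_l[0])$, and its ratio $q$ is the desired average. The goal is that, for all large $k$,
$$q_j^s[k]=q\quad\text{for all } j. \tag{1}$$
As in [1], we also show that there is a positive integer $\alpha$ such that, for all large $k$,
$$s_j[k]=\sigma/\alpha\quad\text{for all } j. \tag{2}$$

*Step $k$* leads from time $k$ to time $k+1$. In this step each node either keeps its mass or sends all of it to one out-neighbor. The new mass $\mu_j[k+1]$ is the sum of what $v_j$ kept and what it received.

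We call a nonzero mass a *token*; its first coordinate is positive. A *merger* occurs when two or more tokens are added at a node. The tokens always sum to $\sigma$. Their number starts at $n$ and drops at every merger, so

$$\text{among any $n$ disjoint windows of steps, one contains no merger.} \tag{3}$$

## V. RANDOMIZED MASS SUMMATION

### A. The Algorithm

> **Algorithm 1** [1]. At each step, node $v_j$ draws the destination of its mass from a fixed distribution that is positive on $\mathcal N_j^+\cup\{v_j\}$. All draws are independent. It sets $s_j[k+1]=\mu_j[k+1]$ if $z_j[k+1]\ge z_j^s[k]$, and otherwise keeps its state.

### B. Convergence Analysis

**Proposition 1.** *Under Algorithm 1, with probability one, (1) and (2) hold with $\alpha=1$ for all large $k$.*

*Proof.* Consider the following schedule of draws. For $D$ steps, $v_1$ chooses itself and every other node chooses the next node on a shortest path to $v_1$. From any configuration, this gathers the total mass $\sigma$ at $v_1$. The next draws carry this token along a fixed walk through all nodes. Each node then adopts the state $\sigma$, and keeps it because no other token remains.

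The schedule has a fixed length $L$ and a fixed positive probability. Disjoint blocks of $L$ steps are independent, so almost surely some block follows it. ∎

## VI. EVENT-TRIGGERED MASS SUMMATION

### A. The Algorithm

> **Algorithm 2** [1]. At step $k$, node $v_j$ sends its mass in round-robin order if and only if $\mu_j[k]=s_j[k]$. It then sets
> $$s_j[k+1]=\max\{s_j[k],\mu_j[k+1]\}.$$

The two trigger conditions of [1] together say that $\mu_j[k+1]\ge s_j[k]$, which is equivalent to $\mu_j[k+1]=s_j[k+1]$. The transmission made during initialization in [1] is our step $0$.

### B. Convergence Analysis

*Setup.* The following applies to Algorithm 2 and also to Algorithm 3 below. Let $M[k]=\max_j\mu_j[k]$. A sum of tokens exceeds each summand, so $M[k]$ is nondecreasing. States are updated by taking maxima of states and masses, including the node's own. Hence each state is a copy of a present or past token, and
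$$\mu_j[k]\le s_j[k]\le M[k],\qquad s_j[k]\le s_j[k+1]. \tag{4}$$

In a window without mergers, tokens keep their identities and values, and $M[k]$ has a constant value $M$. We call the tokens equal to $M$ *leaders* and the others *followers*. By (4), a node that holds a leader has state $M$ for the rest of the window.

Tokens share the pointers, so an individual token need not perform a rotor walk. The next lemma shows that the moving tokens together are at least as fast as one.

**Lemma 1.** *Suppose that steps $a,\dots,a+H-1$ contain no merger. Let $\mathcal T$ be a nonempty set of tokens such that, during these steps,*

1. *every token of $\mathcal T$ is sent at every step, and*
2. *once a node has sent a token of $\mathcal T$, it sends no token outside $\mathcal T$.*

*Then every node holds a token of $\mathcal T$ at some time in $[a,a+H]$.*

*Proof.* Shift time so that $a=0$. By condition 2, each node sends the tokens of $\mathcal T$ along consecutive edges of its cyclic order. For comparison, start a rotor walk at the position of one token of $\mathcal T$, with each pointer at the first of these edges (anywhere, if there is none). Let $N_j[k]$ and $W_j[k]$ count the times in $[0,k]$ at which $v_j$ holds a token of $\mathcal T$ and the walker, respectively.

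We claim that $N_j[k]\ge W_j[k]$ for all $j$ and all $k\le H$. This is clear for $k=0$. Assume it for some $k<H$. By condition 1, these counts are also the numbers of departures in steps $0,\dots,k$. Departures from a node follow the same sequence of edges in both processes. So in these steps each edge is used at least as often by $\mathcal T$ as by the walker. No two tokens arrive at a node together, so $N_j[k+1]$ equals $N_j[0]$ plus the number of uses of edges into $v_j$ by $\mathcal T$. The same identity holds for the walker, which proves the claim for $k+1$.

Therefore $N_j[H]\ge W_j[H]\ge1$ for every $j$. ∎

**Proposition 2.** *Under Algorithm 2, (1) holds for all $k\ge(2n-1)H$, and (2) holds for all large $k$.*

*Proof.* By (3), there is a merger-free window of $2H$ steps starting at some time $a\le2(n-1)H$. In this window, a node that holds a leader has state $M$. It therefore sends that leader at once, and sends no follower afterwards. So Lemma 1 applies to the leaders in each half of the window.

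In the first half the leaders visit every node, so all states equal $M$ at time $a+H$. In the second half no follower can move, and the leaders again visit every node. Since no merger occurs, there are no followers.

Thus $M=\sigma/\alpha$, where $\alpha$ is the number of tokens, and (2) holds at time $a+H$. All later tokens, and hence all later states, are positive multiples of $M$. This gives (1) for all $k\ge a+H$. Applying the same argument to a window after the last merger gives (2) for all large $k$. ∎

**Remark 1.** As in the proof of Proposition 3 in [1], the time bound concerns the estimates. Equal tokens may still merge later, which changes the pair representing $q$ but not its ratio.

## VII. EVENT-TRIGGERED MASS SUMMATION WITH TRANSMISSION STOPPING

### A. The Algorithm

> **Algorithm 3** [1]. At step $k$, node $v_j$ computes
> $$\hat s_j[k]=\max\{s_i[k] : v_i\in\mathcal N_j^-\cup\{v_j\}\}.$$
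> It sends its mass in round-robin order if and only if $(0,0)<\mu_j[k]<\hat s_j[k]$. It then sets
> $$s_j[k+1]=\max\{\hat s_j[k],\mu_j[k+1]\}.$$
> It broadcasts its state to its out-neighbors at initialization, and at the end of each step in which that state changes.

An unchanged state has already been absorbed by the out-neighbors, so these broadcasts suffice to compute $\hat s_j[k]$. The three rules correspond to Event Trigger Conditions 1, 2 and 3 of [1]. For broadcasts we follow the text and proofs of [1], where the triggers are Conditions 1 and 3. Step 6 of the pseudocode there lists Conditions 2 and 3, which we read as a misprint.

### B. Convergence Analysis

**Proposition 3.** *Under Algorithm 3, for every $k\ge nD+(n-1)H$, (1) and (2) hold and no node transmits at step $k$.*

*Proof.* By (3), there is a merger-free window of $D+H$ steps starting at some time $a\le(n-1)(D+H)$. In this window no leader moves, because $\hat s_j[k]\le M$ by (4). The state $M$ spreads along every edge in one step, so all states equal $M$ at time $a+D$.

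In each of the remaining $H$ steps, the tokens sent are exactly the followers. If there were any, Lemma 1 would bring one of them to a node holding a leader, causing a merger. So there are no followers, and $M=\sigma/\alpha$, where $\alpha$ is the number of tokens.

At time $a+D\le nD+(n-1)H$, all tokens and all states therefore equal $\sigma/\alpha$. In this configuration no token is sent and no state changes. It persists forever, with no further broadcasts. ∎

## VIII. WORST-CASE BOUNDS AND COMPARISONS

The convergence proofs are now complete. In this section we compare their time bounds with the bound $O(nm^2)$ of [1].

### A. Upper Bounds

**Lemma 2.** *We have $H\le2mD\Delta^{D-1}$. If $\mathcal G_d$ is balanced, then $H\le2mD$.*

*Proof.* Stop a rotor walk when it first reaches a given node $v_t$. Let $x_j$ be the largest number of times it has used any one edge out of $v_j$. Then $x_t=0$, and each edge out of $v_j$ has been used $x_j$ or $x_j-1$ times.

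Consider an edge from $v_j$ to $v_l$. The walker enters $v_l$ at most once more than it leaves it, so $x_j-1\le\Delta x_l+1$. That is,
$$x_j\le\Delta x_l+2. \tag{5}$$

In a balanced digraph, (5) holds with $1$ in place of $\Delta$. To see this, assume $x_j>x_l$ and let $S=\{v_i:x_i>x_l\}$. By balance, the same number $c$ of edges leave and enter $S$. The walker leaves $S$ at least $(c-1)x_l+x_j-1$ times and enters it at most $cx_l$ times. It leaves at most once more than it enters, so $x_j\le x_l+2$.

Iterating along a shortest path to $v_t$ gives $x_j\le2D\Delta^{D-1}$ in general, and $x_j\le2D$ in the balanced case. The walk has length at most $m\max_jx_j$, and $v_t$ was arbitrary. ∎

Since $D\le H$, the bounds of Propositions 2 and 3 are both less than $2nH$. This gives the following.

**Corollary 1.** *Algorithms 2 and 3 satisfy (1) from time $4nmD\Delta^{D-1}$ on, and from time $4nmD$ on if $\mathcal G_d$ is balanced. Algorithm 3 makes no transmissions from these times on.*

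As $D<n\le m$, the balanced bound improves on $O(nm^2)$. Also, whenever $H\le m^2$, Proposition 3 recovers the explicit bound $n^2+(n-1)m^2$ given in the proof of Proposition 4 of [1].

### B. A Counterexample to the Polynomial Bound

Fix integers $p>b\ge2$. Take the directed ring
$$u_1\to u_2\to\cdots\to u_p\to w_1\to w_2\to\cdots\to w_p\to u_1$$
on $n=2p$ nodes. For each $i$ with $b<i\le p$, add edges from $u_i$ to $u_1,\dots,u_b$ and from $w_i$ to $w_1,\dots,w_b$. Each node places its ring edge last in its order. Give every $u_i$ the initial value $0$ and every $w_i$ the initial value $1$. The digraph is strongly connected, with $m=2p+2b(p-b)$ and $\Delta=b+1$, and the average is $q=1/2$.

**Proposition 4.** *On this instance, under Algorithm 2 or Algorithm 3, every estimate equals $0$ or $1$ at every time $k<b^{\,p-b}$.*

*Proof.* Let $c_i$ be the number of tokens sent along the ring edge out of $u_i$ in steps $0,\dots,k-1$. For $b<i\le p$, the only in-neighbor of $u_i$ is $u_{i-1}$. Counting its initial token, $u_i$ therefore sends a token at most $c_{i-1}+1$ times in these steps. Only every $(b+1)$-th of these transmissions uses the ring edge, so
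$$(b+1)c_i\le c_{i-1}+1.$$
This implies $bc_i\le c_{i-1}$ when $c_i\ge1$, and that inequality is trivial when $c_i=0$. Hence
$$b^{\,p-b}c_p\le c_b\le k<b^{\,p-b},$$
so $c_p=0$. By symmetry, no token has been sent from $w_p$ to $u_1$ either.

Up to time $k$, every token is thus a sum of initial masses from one half of the ring, and has ratio $0$ or $1$. Every state is a copy of such a token. ∎

**Example 1.** For $b=2$ we have $\Delta=3$ and $m=3n-8$, so $nm^2=O(n^3)$. Yet no node has the correct estimate before time $2^{n/2-2}$. The time bounds in Propositions 3 and 4 of [1] are therefore false. For $n=60$, we have $nm^2=1{,}775{,}040$, while both algorithms need at least $2^{28}=268{,}435{,}456$ steps.

**Remark 2.** The error in [1] lies in the traversal bound $H\le m^2$, in the form in which it is quoted there for arbitrary strongly connected digraphs. In Example 1, Propositions 2 and 4 force $H\ge2^{n/2-2}/(2n-1)$.

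**Remark 3.** The proof of Proposition 4 uses only that whole tokens are sent in round-robin order and that states are copies of tokens. Changing the trigger conditions or the timing of broadcasts cannot avoid it. In particular, it also applies to the variant in [5].

**Remark 4.** Corollary 1 and Proposition 4 determine the worst case up to a constant factor in the exponent. Over all strongly connected digraphs with at most $n$ nodes, all edge orders and all initial values, the worst-case time after which (1) holds is $2^{\Theta(n\log n)}$ for both algorithms (take $b=\lfloor p/2\rfloor$). If out-degrees are at most three, it is $2^{\Theta(n)}$ (take $b=2$).

## IX. CONCLUDING REMARKS

We have proved that the mass summation algorithms of [1] compute the exact average in finite time on every time-invariant, strongly connected digraph, almost surely in the randomized case, and that Algorithm 3 stops transmitting. For the deterministic algorithms, the proof needs only one merger-free window and one comparison with a rotor walk. Their convergence time is $O(nH)$, which is polynomial on balanced digraphs, and it can be exponential on other digraphs.

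Our lower bound uses a particular choice of edge orders. We have not determined whether some other local routing rule makes mass summation converge in polynomial time on all strongly connected digraphs.
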